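\documentclass[11pt]{amsart}

\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[Stopper vs.\ singular-controller games by backward induction]{Stopper vs.\ singular-controller games with constrained control directions: \\ a proof by backward induction}
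\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bovo, De Angelis and Palczewski studied a zero-sum game between a stopper and a singular controller who moves only some coordinates of a diffusion. We give a short proof of their main theorem: when the stopper observes the state, the game has a continuous value and a first-contact rule is optimal for her. The proof uses backward induction on a time grid and the Burkholder--Davis--Gundy inequality, and no PDEs. The coefficients need only be Lipschitz. The payoffs are as in the original theorem: continuous, non-negative and of strictly sublinear growth, with a positive non-increasing cost of control that bounds the slope of the terminal payoff in the controlled directions. We also show by an example that the value can fail to exist if the stopper must use the same stopping time against every control.
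\end{abstract}

\maketitle

\section{Introduction}

In a stopper vs.\ singular-controller game, one player pushes a diffusion in $\R^d$ by a process of bounded variation and the other decides when to end the game. The controller then pays the stopper a terminal amount, a running amount, and a charge proportional to the control spent. One asks whether the order in which the players commit matters, and how the stopper should play.

Bovo, De Angelis and Palczewski \cite{BDP} treat the case in which only $d_0<d$ coordinates can be pushed. They start from the Sobolev theory of variational inequalities in \cite{BDI}, and adapt its a priori bounds to games where the remaining coordinates are pushed with a small weight. The weight is removed by estimates on local times. Three further limits remove the smoothness, compact support and boundedness of the payoffs. The companion paper \cite{BDP2} treats degenerate diffusions by adding a small noise, and also rests on \cite{BDI}.

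Here we prove the main result of \cite{BDP} with a single approximation, using only textbook facts about Lipschitz SDEs. Both players are restricted to a time grid of mesh $\delta$, where the game is solved by backward induction. Postponing a control to the next grid time does not increase its cost. It changes the control, in $L^2(\ud s)$, by at most $\sqrt\delta$ times its total variation. The drift and martingale parts of the state are Lipschitz in the control for that norm, so the grid values converge to the upper value, locally uniformly. The submartingale inequality of the grid game then passes to the limit and yields the optimal stopping rule. The ellipticity, differentiability and structural conditions that \cite{BDP} places on the coefficients are not needed.

One point in the statement requires care. The optimal stopping time of \cite{BDP} depends on the control through the state, and the proofs there let the stopper use such times. The displayed definition of the lower value, however, ranges over stopping times fixed before the control. We prove the theorem for a stopper who observes the state. Proposition \ref{prop:example} shows that under the other reading the equality of the upper and lower values is false.

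Several ingredients are borrowed. Approximation by piecewise constant controls is classical (see Krylov \cite{Krylov}), and discrete-time games of control and stopping go back to Maitra and Sudderth \cite{MS}. The closest argument to ours is that of Nutz and Zhang \cite{NZ}. From them we take the idea of comparing the contact time of a discrete problem with the time at which the value comes within $\eps$ of the obstacle. Their theorem assumes continuous state paths and a bounded reward, so it does not cover singular controls. Perninge \cite{Perninge} recently proved optimality of a first-contact feedback rule by means of backward SDEs, for compact-valued controls acting on the coefficients. The form of the rule $\theta_*$ below, and the reduction to controls with bounded expected variation, come from \cite{BDP}.

Section \ref{sec:setting} states the theorem and defines the grid game. Section \ref{sec:approx} solves that game and proves the stability estimate, and Section \ref{sec:conv} passes to the limit. The example is verified in the Appendix.

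\section{Setting and main results}\label{sec:setting}

Let $(\Omega,\cF,\F,\P)$ be a filtered probability space satisfying the usual conditions and carrying a $d'$-dimensional $\F$-Brownian motion $W$. Fix $T\in(0,\infty)$, $r\ge0$ and $1\le d_0\le d$. The space of control directions is $H\coloneqq\R^{d_0}\times\{0\}\subseteq\R^d$. We write $\cT_t$ for the set of stopping times with values in $[0,T-t]$.

A \emph{control} is a pair $(n,\nu)$, where $n$ is progressively measurable with values in the unit sphere of $H$, and $\nu$ is adapted, non-decreasing and right-continuous, with $\nu_{0-}=0$ and $\E[\nu_T^2]<\infty$. The set of controls is $\cA$. With $\xi_s\coloneqq\int_{[0,s]}n_a\,\ud\nu_a$, the state $X=X^{[n,\nu]}$ starts from $X_{0-}=x$ and solves
\begin{equation}\label{eq:SDE}
X_s=x+\xi_s+Y_s,\qquad Y_s\coloneqq\int_0^s b(X_a)\,\ud a+\int_0^s\kappa(X_a)\,\ud W_a .
\end{equation}
For $(t,x)\in[0,T]\times\R^d$ and $\tau\in\cT_t$, the stopper receives in expectation
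\[
\cJ_{t,x}(n,\nu,\tau)\coloneqq\E\Big[e^{-r\tau}g(t+\tau,X_\tau)+\int_0^\tau e^{-rs}h(t+s,X_s)\,\ud s+\int_{[0,\tau]}e^{-rs}f(t+s)\,\ud\nu_s\Big].
\]

Given $(t,x)$, a \emph{stopping rule} is a map $\vartheta$ from c\`adl\`ag paths $z:[0,T-t]\to\R^d$ to $[0,T-t]$ with two properties. First, $\vartheta(z')=\vartheta(z)$ whenever $z'=z$ on $[0,\vartheta(z)]$. Second, $\vartheta(X^{[n,\nu]})\in\cT_t$ for every control. The lower and upper values are
\begin{equation}\label{eq:values}
\underline v(t,x)\coloneqq\sup_{\vartheta}\inf_{(n,\nu)\in\cA}\cJ_{t,x}\big(n,\nu,\vartheta(X^{[n,\nu]})\big),\qquad
\overline v(t,x)\coloneqq\inf_{(n,\nu)\in\cA}\sup_{\tau\in\cT_t}\cJ_{t,x}(n,\nu,\tau),
\end{equation}
where $\vartheta$ ranges over stopping rules. Clearly $\underline v\le\overline v$.

\begin{assumption}[Dynamics]\label{ass:1}
The maps $b:\R^d\to\R^d$ and $\kappa:\R^d\to\R^{d\times d'}$ are Lipschitz.
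\end{assumption}

\begin{assumption}[Payoffs]\label{ass:2}
The maps $f:[0,T]\to(0,\infty)$ and $g,h:[0,T]\times\R^d\to[0,\infty)$ are continuous, and:
\begin{itemize}
\item[(i)] $f$ is non-increasing;
\item[(ii)] $g(t,x)+h(t,x)\le K(1+|x|^\beta)$ for some $K>0$ and $\beta\in[0,1)$;
\item[(iii)] $|g(t,x+y)-g(t,x)|\le f(t)|y|$ for all $(t,x)$ and all $y\in H$.
\end{itemize}
\end{assumption}

Assumption \ref{ass:2} is that of \cite{BDP}, with the gradient bound in (iii) written in integrated form. Assumption \ref{ass:1} is weaker than its counterpart there.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the two values in \eqref{eq:values} coincide. Their common value $v$ has the following properties:
\begin{itemize}
\item[(i)] $v$ is continuous on $[0,T]\times\R^d$;
\item[(ii)] $0\le v(t,x)\le c(1+|x|^\beta)$ for some $c>0$;
\item[(iii)] $|v(t,x+y)-v(t,x)|\le f(t)|y|$ for all $y\in H$. In particular, the gradient of $v$ in the first $d_0$ coordinates has norm at most $f(t)$ almost everywhere.
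\end{itemize}
Moreover, given $(t,x)$ and $(n,\nu)\in\cA$, let $\theta_*\coloneqq\tau_*\wedge\sigma_*$, where
\begin{align*}
\tau_*&\coloneqq\inf\{s\in[0,T-t]: v(t+s,X_s)=g(t+s,X_s)\},\\
\sigma_*&\coloneqq\inf\{s\in[0,T-t]: v(t+s,X_{s-})=g(t+s,X_{s-})\},
\end{align*}
and $\inf\varnothing=\infty$. Then $\theta_*\in\cT_t$ is given by a stopping rule, and it is optimal:
\[
v(t,x)=\inf_{(n,\nu)\in\cA}\cJ_{t,x}\big(n,\nu,\theta_*(n,\nu)\big).
\]
\end{theorem}

\begin{remark}
By the last identity, $\underline v$ is unchanged if stopping rules are replaced by any class of maps $\cA\to\cT_t$ that contains $\theta_*$. The theorem also allows $d_0=d$ and degenerate $\kappa$, which is the setting of \cite{BDP2}.
\end{remark}

\subsection{The stopper's information}
Formula (2.3) of \cite{BDP}, read literally, defines the lower value as
\[
\underline v^{\,\circ}(t,x)\coloneqq\sup_{\tau\in\cT_t}\inf_{(n,\nu)\in\cA}\cJ_{t,x}(n,\nu,\tau).
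\]
On the other hand, \cite[Rem.~2.5]{BDP} explains that the stopper plays in closed loop, and the proof of \cite[Lem.~4.5]{BDP} bounds the lower value from below with a time that depends on the control. Definition \eqref{eq:values} makes this usage explicit. The distinction matters.

\begin{proposition}\label{prop:example}
There is a game satisfying all the hypotheses of \cite[Thm.~2.3]{BDP} for which $\underline v^{\,\circ}(0,0)<\overline v(0,0)$.
\end{proposition}

The proof is in the Appendix and is not used elsewhere. Related issues are well known in differential games; see \cite{BH} on stopping strategies and \cite{PTZ} on games of control against control.

\subsection{Approximation procedure}
From now on Assumptions \ref{ass:1} and \ref{ass:2} are in force and $r=0$. This is no restriction. Multiplying $f,g,h$ by $e^{-rt}$ and setting the discount rate to zero preserves Assumption \ref{ass:2}, multiplies $\cJ_{t,x}$ by $e^{-rt}$, and leaves $\theta_*$ unchanged.

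Let $Z^x$ solve \eqref{eq:SDE} with $\xi=0$. Let $\cC$ be the set of continuous functions $[0,T]\times\R^d\to[0,\infty)$ of at most linear growth. Fix $\delta\in(0,1]$ and put $\delta_t\coloneqq\delta\wedge(T-t)$. For $\varphi\in\cC$ define
\begin{align*}
Q\varphi(t,x)&\coloneqq\E\Big[\int_0^{\delta_t}h(t+s,Z^x_s)\,\ud s+\varphi(t+\delta_t,Z^x_{\delta_t})\Big],\\
M\varphi(t,x)&\coloneqq\inf_{y\in H}\big\{f(t)|y|+\varphi(t,x+y)\big\},\qquad S\varphi\coloneqq\max\{g,MQ\varphi\}.
\end{align*}
Thus $S$ describes one round: the stopper may stop, otherwise the controller makes one jump, and then the state diffuses freely. Our approximation of the value is
\[
u^\delta\coloneqq S^{\lceil T/\delta\rceil}g .
\]

\subsection{Notation and standard facts}
Given $(t,x)$ and $\delta$, set $\bar T\coloneqq T-t$ and $N\coloneqq\lceil\bar T/\delta\rceil$. The grid is $\Pi\coloneqq\{s_0,\dots,s_N\}$ with $s_k\coloneqq(k\delta)\wedge\bar T$. A \emph{grid time} is a stopping time with values in $\Pi$. Suprema over $s$ are taken on $[0,\bar T]$, and $\|\cdot\|$ is the norm of $L^2([0,\bar T],\ud s)$. Constants $C$ and $c$ do not depend on $t$, $x$, $\delta$ or the control.

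For a control $(n,\nu)$ put $\Lambda\coloneqq1+|x|+\E[\nu_{\bar T}]$ and
\[
A_s\coloneqq\int_0^sh(t+a,X_a)\,\ud a+\int_{[0,s]}f(t+a)\,\ud\nu_a,\qquad G_s\coloneqq g(t+s,X_s)+A_s,
\]
with $A_{0-}=0$. Then $\cJ_{t,x}(n,\nu,\tau)=\E[G_\tau]$. The \emph{postponed} control is defined by $\hat\xi_s\coloneqq\xi_{s_k}$ for $s\in[s_k,s_{k+1})$ and $\hat\xi_{\bar T}\coloneqq\xi_{\bar T}$. Let $(\hat X,\hat Y)$ solve \eqref{eq:SDE} with $\hat\xi$ in place of $\xi$. Let $\hat A$ be defined like $A$, with $\hat X$ in place of $X$ and the same $\nu$.

We use three standard facts (see \cite[Ch.~2]{Krylov} and \cite[Chs.~3 and 5]{KS}).

\emph{Well-posedness.} If $\xi$ is adapted and c\`adl\`ag with $\E[\sup_s|\xi_s|^2]<\infty$, then \eqref{eq:SDE} has a unique solution, and $\E[\sup_s|X_s|^2]<\infty$. The map $(s,x)\mapsto Z^x_s$ is continuous into $L^2(\P)$, and $\E[\sup_s|Z^x_s|^2]\le C(1+|x|^2)$.

\emph{Markov property.} If $\xi$ is constant on $[s_k,s_{k+1})$, then $X$ follows the uncontrolled equation on that interval, and for $\varphi\in\cC$
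\begin{equation}\label{eq:markov}
\E\Big[\int_{s_k}^{s_{k+1}}h(t+s,X_s)\,\ud s+\varphi(t+s_{k+1},X_{s_{k+1}-})\,\Big|\,\cF_{s_k}\Big]=Q\varphi(t+s_k,X_{s_k}).
\end{equation}

\emph{Burkholder--Davis--Gundy inequality in $L^1$.} There is $C_0>0$ such that, for every It\^o process $R_s=\int_0^s\alpha_a\,\ud a+\int_0^s\gamma_a\,\ud W_a$ and all $\rho\le\rho'$ in $\cT_t$,
\begin{equation}\label{eq:BDG}
\E\Big[\sup_{\rho\le s\le\rho'}|R_s-R_\rho|\Big]\le C_0\,\E\Big[\Big(\int_\rho^{\rho'}(|\alpha_s|+|\gamma_s|)^2\,\ud s\Big)^{1/2}\Big].
\end{equation}
Here the drift term is handled by the Cauchy--Schwarz inequality.

\section{The approximating games and stability estimates}\label{sec:approx}

Throughout this section $\delta$ is fixed and $u\coloneqq u^\delta$.

\begin{lemma}\label{lem:scheme}
The function $u$ belongs to $\cC$ and satisfies:
\begin{itemize}
\item[(a)] $u\ge g$, $u(T,\cdot)=g(T,\cdot)$, and $|u(t,x+y)-u(t,x)|\le f(t)|y|$ for $y\in H$;
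\item[(b)] $u\le Qu$ on the set $\{u>g\}$;
\item[(c)] there is a Borel map $\eta:[0,T]\times\R^d\to H$ with
\[
f(t)|\eta(t,x)|+Qu\big(t,x+\eta(t,x)\big)\le u(t,x)+\delta^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The $L^2$-continuity and the moment bound of $Z$ show that $Q$ preserves $\cC$. So does $M$: we have $0\le M\varphi\le\varphi$, and only $|y|\le\varphi(t,x)/f(T)$ matters in the infimum, which is therefore locally an infimum over a fixed compact set. Hence $u\in\cC$.

Assumption \ref{ass:2}(iii) gives $Mg=g$, so $S^kg(T,\cdot)=g(T,\cdot)$ for all $k$. Since $S\varphi(t,\cdot)$ depends only on $\varphi(t+\delta_t,\cdot)$, induction gives $S^{k+1}g=S^kg$ for $t\ge T-k\delta$. Consequently
\[
u=\max\{g,MQu\}.
\]
Both functions in the maximum are $f(t)$-Lipschitz along $H$, the second by the triangle inequality. This gives (a), and (b) follows from $MQu\le Qu$. For (c), enumerate a countable dense subset of $H$ and let $\eta(t,x)$ be its first element satisfying the inequality. One exists because $MQu\le u$ and $Qu$ is continuous.
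\end{proof}

The next two lemmas say what each player can guarantee on the grid.

\begin{lemma}\label{lem:stopper}
Fix $(t,x)$ and a control, and let $\hat\tau\coloneqq\min\{s\in\Pi:(u-g)(t+s,\hat X_s)=0\}$. For every grid time $\rho\le\hat\tau$,
\begin{equation}\label{eq:sub}
u(t,x)\le\E\big[u(t+\rho,\hat X_\rho)+\hat A_\rho\big].
\end{equation}
Moreover, $u(t,x)$ and $\overline v(t,x)$ are both at most $c(1+|x|^\beta)$.
\end{lemma}

\begin{proof}
Put $U_k\coloneqq u(t+s_k,\hat X_{s_k})+\hat A_{s_k}$. Lemma \ref{lem:scheme}(a) gives $u(t,x)\le U_0$. At time $s_{k+1}$ the process $\hat X$ jumps by $\xi_{s_{k+1}}-\xi_{s_k}\in H$, whose norm is at most $\nu_{s_{k+1}}-\nu_{s_k}$. As $f$ is non-increasing, Lemma \ref{lem:scheme}(a) also gives
\[
u(t+s_{k+1},\hat X_{s_{k+1}-})\le u(t+s_{k+1},\hat X_{s_{k+1}})+\int_{(s_k,s_{k+1}]}f(t+s)\,\ud\nu_s .
\]
On $\{\rho>s_k\}\in\cF_{s_k}$ we have $u\le Qu$ at the point $(t+s_k,\hat X_{s_k})$, by Lemma \ref{lem:scheme}(b). Applying \eqref{eq:markov} to $\hat X$, we get $U_k\le\E[U_{k+1}\,|\,\cF_{s_k}]$ on that event. Summing over $k$ proves \eqref{eq:sub}.

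Now take $\nu=0$, so that $\hat X=X=Z^x$. Then \eqref{eq:sub} with $\rho=\hat\tau$ reads $u(t,x)\le\E[G_{\hat\tau}]$. Thus $u(t,x)$ and $\overline v(t,x)$ are both at most
\[
\E\big[\sup_sG_s\big]\le K(1+T)\,\E\big[1+\sup_s|Z^x_s|^\beta\big]\le c(1+|x|^\beta),
\]
where the last step is Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:controller}
For each $(t,x)$ there is a control that acts only by jumps at $s_0,\dots,s_{N-1}$ and satisfies, for every grid time $\rho$,
\begin{equation}\label{eq:super}
\E\big[u(t+\rho,X_{\rho-})+A_{\rho-}\big]\le u(t,x)+(T+1)\delta .
\end{equation}
\end{lemma}

\begin{proof}
Construct the state recursively, letting it jump by $y_k\coloneqq\eta(t+s_k,X_{s_k-})$ at each $s_k$ with $k<N$. That is, $\nu$ jumps by $|y_k|$ at $s_k$, and $n=y_k/|y_k|$ on $[s_k,s_{k+1})$ if $y_k\ne0$. At all other times $n$ is the first coordinate vector. By Lemma \ref{lem:scheme}(c), $\eta$ has at most linear growth. By induction each $y_k$ is square integrable, so $(n,\nu)\in\cA$.

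Put $U_k\coloneqq u(t+s_k,X_{s_k-})+A_{s_k-}$. By \eqref{eq:markov} and Lemma \ref{lem:scheme}(c),
\[
\E[U_{k+1}\,|\,\cF_{s_k}]=A_{s_k-}+f(t+s_k)|y_k|+Qu(t+s_k,X_{s_k-}+y_k)\le U_k+\delta^2 .
\]
Since $U_0=u(t,x)$ and $N\delta^2\le(T+1)\delta$, optional sampling gives \eqref{eq:super}.
\end{proof}

\subsection{Stability estimates}
The cost controls only the first moment of $\nu$, so we need Gronwall's argument in $L^1$.

\begin{lemma}\label{lem:gronwall}
Let $R$ be as in \eqref{eq:BDG}, with $\E[\sup_s|R_s|]<\infty$. Suppose that $|\alpha_s|+|\gamma_s|\le L(|R_s|+\phi_s)$ for a constant $L>0$ and a measurable process $\phi\ge0$. Then $\E[\sup_s|R_s|]\le C_L\,\E[\|\phi\|]$, where $C_L$ depends only on $L$, $T$ and $C_0$.
\end{lemma}

\begin{proof}
Choose $\ell$ with $C_0L\sqrt\ell=\frac12$, and let $m_j\coloneqq\E[\sup_{s\le(j\ell)\wedge\bar T}|R_s|]$. Applying \eqref{eq:BDG} between $(j\ell)\wedge\bar T$ and $((j+1)\ell)\wedge\bar T$ gives
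\[
m_{j+1}\le m_j+\tfrac12m_{j+1}+C_0L\,\E[\|\phi\|].
\]
Hence $m_{j+1}\le2m_j+2C_0L\,\E[\|\phi\|]$. Iterate $\lceil T/\ell\rceil$ times, starting from $m_0=0$.
\end{proof}

For a function $\varphi$ on $[0,T]\times\R^d$, we measure the effect of postponing the control by
\[
\Delta_\varphi\coloneqq\max_{s\in\Pi}\big|\varphi(t+s,\hat X_s)-\varphi(t+s,X_s)\big|+\int_0^{\bar T}\big|\varphi(t+s,\hat X_s)-\varphi(t+s,X_s)\big|\,\ud s .
\]

\begin{proposition}\label{prop:stab}
For every control,
\begin{equation}\label{eq:moment}
\E\big[\sup_s(|X_s|+|\hat X_s|+|Y_s|)\big]\le C\Lambda .
\end{equation}
Let $\varphi$ be continuous with $|\varphi(t,x)|\le c(1+|x|^\beta)$. There is a function $\omega_\varphi$, independent of $(t,x)$ and of the control, such that $\omega_\varphi(\delta)\to0$ as $\delta\to0$ and
\begin{align}
\E[\Delta_\varphi]&\le\omega_\varphi(\delta)\Lambda,\label{eq:delay}\\
\E\big[|\varphi(t+\tau',X_\tau+Y_{\tau'}-Y_\tau)-\varphi(t+\tau,X_\tau)|\big]&\le\omega_\varphi(\delta)\Lambda,\label{eq:short}
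\end{align}
for all $\tau,\tau'\in\cT_t$ with $\tau\le\tau'\le\tau+\delta$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:gronwall} with $R=Y$ and $\phi=1+|x|+\nu_{\bar T}$ gives $\E[\sup_s|Y_s|]\le C\Lambda$. The same bound follows for $X$. Next,
\[
\|\hat\xi-\xi\|^2\le\delta\sum_{k<N}(\nu_{s_{k+1}}-\nu_{s_k})^2\le\delta\,\nu_{\bar T}^2 .
\]
So Lemma \ref{lem:gronwall} with $R=\hat Y-Y$ and $\phi=|\hat\xi-\xi|$ gives $\E[\sup_s|\hat Y_s-Y_s|]\le C\sqrt\delta\,\Lambda$. Since $|\hat\xi|\le\nu_{\bar T}$, this completes the proof of \eqref{eq:moment}. Since $\hat\xi=\xi$ on $\Pi$, the same two estimates give
\[
\E\Big[\max_{s\in\Pi}|\hat X_s-X_s|+\int_0^{\bar T}|\hat X_s-X_s|\,\ud s\Big]\le C\sqrt\delta\,\Lambda .
\]
Finally, by \eqref{eq:BDG} and \eqref{eq:moment},
\[
\E\big[|Y_{\tau'}-Y_\tau|\big]\le C\sqrt\delta\,\E\big[1+\sup_s|X_s|\big]\le C\sqrt\delta\,\Lambda .
\]

If $\varphi$ is $L$-Lipschitz in $(t,x)$, the last two displays bound the left-hand sides of \eqref{eq:delay} and \eqref{eq:short} by $CL\sqrt\delta\,\Lambda$. If instead $|\varphi|\le\eps(1+|x|)$, then \eqref{eq:moment} bounds them by $C\eps\Lambda$.

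In general $\varphi/(1+|x|)$ vanishes at infinity, so it is uniformly within $\eps$ of a compactly supported Lipschitz function. Hence, for every $\eps>0$, $\varphi$ is the sum of an $L_\eps$-Lipschitz function and a function bounded by $\eps(1+|x|)$. Both left-hand sides are subadditive in $\varphi$, so we may take $\omega_\varphi(\delta)\coloneqq C\inf_{\eps>0}(\eps+L_\eps\sqrt\delta)$.
\end{proof}

\section{Convergence of the approximating games}\label{sec:conv}

\subsection{The limit as \texorpdfstring{$\delta\to0$}{the mesh vanishes}}

\begin{theorem}\label{thm:conv}
There is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ such that
\[
|u^\delta(t,x)-\overline v(t,x)|\le\omega(\delta)(1+|x|)\qquad\text{for all }(t,x)\in[0,T]\times\R^d .
\]
\end{theorem}

\begin{proof}
First take the control of Lemma \ref{lem:controller}. It does not jump at $\bar T$, so \eqref{eq:super} with $\rho=\bar T$ gives $f(T)\E[\nu_{\bar T}]\le u^\delta(t,x)+T+1$. By the growth bound in Lemma \ref{lem:stopper}, $\Lambda\le C(1+|x|)$.

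Given $\tau\in\cT_t$, let $\tau'$ be the first point of $\Pi$ strictly after $\tau$, with $\tau'=\bar T$ if $\tau=\bar T$. This is a grid time with $\tau\le\tau'\le\tau+\delta$. The control is idle on $(\tau,\tau')$ and at $\bar T$. Therefore $X_{\tau'-}=X_\tau+Y_{\tau'}-Y_\tau$ and $A_\tau\le A_{\tau'-}$. Using \eqref{eq:short}, then $g\le u^\delta$ and \eqref{eq:super}, we find
\[
\E[G_\tau]\le\E\big[g(t+\tau',X_{\tau'-})+A_{\tau'-}\big]+\omega_g(\delta)\Lambda\le u^\delta(t,x)+(T+1)\delta+\omega_g(\delta)\Lambda .
\]
As $\tau$ is arbitrary, the right-hand side is an upper bound for $\overline v(t,x)$.

Conversely, take a control with $\sup_{\tau\in\cT_t}\E[G_\tau]\le\overline v(t,x)+\delta$. The choice $\tau=\bar T$ gives $f(T)\E[\nu_{\bar T}]\le\overline v(t,x)+1$, so again $\Lambda\le C(1+|x|)$. By \eqref{eq:sub} with $\rho=\hat\tau$, and by \eqref{eq:delay},
\begin{align*}
u^\delta(t,x)\le\E\big[g(t+\hat\tau,\hat X_{\hat\tau})+\hat A_{\hat\tau}\big]&\le\E[G_{\hat\tau}+\Delta_g+\Delta_h]\\
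&\le\overline v(t,x)+\delta+\big(\omega_g(\delta)+\omega_h(\delta)\big)\Lambda .
\end{align*}
The claim follows with $\omega(\delta)\coloneqq C\big(\delta+\omega_g(\delta)+\omega_h(\delta)\big)$.
\end{proof}

From now on write $v\coloneqq\overline v$. By Theorem \ref{thm:conv} and Lemmas \ref{lem:scheme} and \ref{lem:stopper}, $v$ has properties (i)--(iii) of Theorem \ref{thm:main}. It also satisfies $v\ge g$ and $v(T,\cdot)=g(T,\cdot)$. In particular, Proposition \ref{prop:stab} applies to $\varphi=v$.

\subsection{Optimality of \texorpdfstring{$\theta_*$}{the first-contact rule}}

\begin{theorem}\label{thm:opt}
For every $(t,x)$, the time $\theta_*$ is given by a stopping rule, and $v(t,x)\le\cJ_{t,x}(n,\nu,\theta_*)$ for every control $(n,\nu)$.
\end{theorem}

\begin{proof}
Fix a control and set $D_s\coloneqq(v-g)(t+s,X_s)$ and $V_s\coloneqq G_s+D_s$. The processes $D$, $G$ and $V$ are non-negative, adapted and c\`adl\`ag, with integrable suprema. We have $D_{\bar T}=0$ and $\theta_*=\inf\{s:D_s\wedge D_{s-}=0\}$, where $D_{0-}=(v-g)(t,x)$. By Assumption \ref{ass:2}(iii), a jump of the control costs at least as much as it lowers $g$. Thus, with $G_{0-}=g(t,x)$,
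\begin{equation}\label{eq:up}
G_{s-}\le G_s\qquad\text{for all }s\in[0,\bar T].
\end{equation}
If $D_{0-}=0$, then $\theta_*\equiv0$ and $v(t,x)=G_{0-}\le G_0$, as required. Assume therefore that $D_{0-}>0$. For $\eps>0$ define $\theta_\eps\coloneqq\inf\{s:D_s<\eps\}\in\cT_t$. By right-continuity, $D_{\theta_\eps}\le\eps$.

\smallskip
\emph{Step 1: $v(t,x)\le\E[G_{\theta_\eps}]+\eps$.} Let
\[
e_\delta\coloneqq\omega(\delta)\big(1+\sup_s|\hat X_s|\big)+\Delta_v+\Delta_g+\Delta_h .
\]
Then $\E[e_\delta]\to0$ as $\delta\to0$, by Proposition \ref{prop:stab}. By Theorem \ref{thm:conv}, for all $s\in\Pi$,
\begin{equation}\label{eq:close}
\big|(u^\delta-g)(t+s,\hat X_s)-D_s\big|\le e_\delta,\qquad\big|u^\delta(t+s,\hat X_s)+\hat A_s-V_s\big|\le e_\delta .
\end{equation}
Consider the grid time $\rho_\delta\coloneqq\hat\tau\wedge\min\{s\in\Pi:s\ge\theta_\eps\}$. By \eqref{eq:sub} and the second bound in \eqref{eq:close},
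\[
u^\delta(t,x)\le\E[V_{\rho_\delta}]+\E[e_\delta].
\]
The first bound in \eqref{eq:close} gives $D_{\hat\tau}\le e_\delta$. On $\{e_\delta<\eps\}$ we therefore have $\hat\tau\ge\theta_\eps$, and so $\theta_\eps\le\rho_\delta\le\theta_\eps+\delta$. The probability of this event tends to one and $V$ is right-continuous, so $V_{\rho_\delta}\to V_{\theta_\eps}$ in probability. Dominated convergence yields $v(t,x)\le\E[V_{\theta_\eps}]\le\E[G_{\theta_\eps}]+\eps$.

\smallskip
\emph{Step 2: the limit $\eps\downarrow0$.} The times $\theta_\eps$ increase to some $\theta\in\cT_t$. If $s<\theta$, then $D\ge\eps$ on $[0,s]$ for some $\eps>0$, so $D_s\wedge D_{s-}>0$. Hence $\theta\le\theta_*$.

Along each path, either $\theta_\eps=\theta$ for all small $\eps$, or $\theta_\eps<\theta$ for all $\eps$. Accordingly, $(D_{\theta_\eps},G_{\theta_\eps})$ converges to $(D_\theta,G_\theta)$ or to $(D_{\theta-},G_{\theta-})$. Since $D_{\theta_\eps}\le\eps$, we get $D_\theta\wedge D_{\theta-}=0$. Thus $\theta_*=\theta\in\cT_t$, and the infimum defining $\theta_*$ is attained. This argument applies to any c\`adl\`ag path. So $\theta_*$ is determined by the path on $[0,\theta_*]$, and it is a stopping rule.

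In both cases $\lim_{\eps\downarrow0}G_{\theta_\eps}\le G_{\theta_*}$, by \eqref{eq:up}. Step 1 and dominated convergence now give $v(t,x)\le\E[G_{\theta_*}]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Properties (i)--(iii) were established for $\overline v$ after Theorem \ref{thm:conv}. By Theorem \ref{thm:opt},
\[
\overline v(t,x)\le\inf_{(n,\nu)\in\cA}\cJ_{t,x}\big(n,\nu,\theta_*(n,\nu)\big)\le\underline v(t,x)\le\overline v(t,x),
\]
so equality holds throughout.
\end{proof}

\appendix
\section{}

\subsection*{Proof of Proposition \ref{prop:example}}
In the example, the controller must move left or right at once, and the best time to stop depends on the side chosen. Take $d=d'=2$, $d_0=1$, $T=2$, $r=0$, $b=0$, $\kappa=\frac1{100}I$ and $f=1$. With $p(t)\coloneqq\min\{1,2-t\}$, let
\[
g(t,x)\coloneqq p(t)(x_1^+\wedge1)+(1-p(t))(x_1^-\wedge1),\qquad h(t,x)\coloneqq2(1-|x_1|)^+ .
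\]
The coefficients are constant and $\kappa$ is non-degenerate. The payoffs are bounded and continuous, and $g$ is $1$-Lipschitz in $x_1$. So all the hypotheses of \cite{BDP} hold.

Start from $(t,x)=(0,0)$, and identify $\xi$ and the space variable with their first coordinates. Let $G^0$ be the process $G$ computed with $\xi$ in place of $X$. Since $g$ is $1$-Lipschitz and $h$ is $2$-Lipschitz in space, Doob's inequality gives, for every control,
\begin{equation}\label{eq:noise}
\E\big[\sup_s|G_s-G^0_s|\big]\le\tfrac5{100}\,\E\big[\sup_{s\le2}|W^1_s|\big]\le\tfrac5{100}\cdot2\sqrt2<0.15 .
\end{equation}

Fix $\tau\in\cT_0$. Consider the two controls that jump to $+1$ and to $-1$ at time zero and then stay idle. For them $G^0_\tau$ equals $1+p(\tau)$ and $2-p(\tau)$, respectively. These sum to $3$, so one of the two expectations is at most $3/2$. By \eqref{eq:noise}, $\underline v^{\,\circ}(0,0)\le1.65$.

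Now fix any control, and let $m_\pm\coloneqq1\wedge\sup_{s\le1}\xi_s^\pm$ and $m\coloneqq m_+\vee m_-$. Define the stopping time $\tau\coloneqq1$ on $\{m_+\ge m_-\}$ and $\tau\coloneqq2$ otherwise. The running payoff accumulated in $G^0$ over $[0,1]$ is at least $2(1-m)$. For $s\le1$, the Lipschitz property of $g$ gives
\[
g(\tau,\xi_\tau)+\nu_\tau\ge g(\tau,\xi_s)+\nu_s\ge g(\tau,\xi_s)+|\xi_s| .
\]
The right-hand side is at least $2(\xi_s^+\wedge1)$ if $\tau=1$, and at least $2(\xi_s^-\wedge1)$ if $\tau=2$. Taking the supremum over $s\le1$ gives $g(\tau,\xi_\tau)+\nu_\tau\ge2m$. Hence $G^0_\tau\ge2$, and \eqref{eq:noise} yields $\overline v(0,0)\ge1.85$. \qed

\end{document}
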